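\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\begin{document}

\title{\bf\Large Sharp peaking rates in the infinite horizon LQ-problem
for composite systems of PDEs with boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the cost $\int_0^\infty(\|y\|^2+\alpha\|u\|^2)\,dt$ for the class of
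exponentially stable hyperbolic/parabolic control systems of Acquistapace, Bucci and
Lasiecka. Their theory bounds the optimal state in $L^p(0,\infty;Y)$,
$2\le p\le\infty$, with unspecified constants. We determine how fast these constants can
grow as $\alpha\to0$. If $\gamma$ is the order of the singularity allowed in the kernel
$e^{At}B$, they are $O(\alpha^{-(1/2-1/p)/(2-2\gamma)})$, with an arbitrarily small loss
in the exponent when $\gamma=1/2$. For each $\gamma\in(0,1)$ we construct a system, with
a normal generator and an infinite dimensional control space, whose constants grow at
least at this rate. We then solve the same problem for the example which motivated the
theory: the clamped thermoelastic plate with rotational inertia and Dirichlet thermal
control, on a smooth bounded domain. Here the constants remain bounded if and only if
$p\le4$, and their exact order is $\alpha^{-1/2+2/p}$ for $p>4$. Thus, although the free
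plate never gains energy, the optimal feedback multiplies the energy of suitable initial
states by a factor of order $1/\alpha$. This happens within any prescribed time interval,
and even with a single actuator.
\end{abstract}

\section*{Introduction}

{\bf Background and motivation. }
The Linear-Quadratic (LQ) problem for $y'=Ay+Bu$, with an unbounded control operator $B$,
is best understood when $e^{At}$ is analytic; see \cite{LT}. Starting with \cite{AL96},
most of the parabolic theory was recovered for systems which merely satisfy a
{\em singular estimate} $\|e^{At}B\|\le Nt^{-\gamma}$, $\gamma<1$. The study of
thermoelastic plates in \cite{BL,ABL1} then led Acquistapace, Bucci and Lasiecka to a
wider class, in which $B^*e^{A^*t}=F(t)+G(t)$ and only $F$ is subject to a singular
estimate. They treated the finite horizon problem in \cite{ABL2} and the infinite horizon
problem in \cite{ABL3}. Uniqueness for the Riccati equations, and the domain of the closed
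loop generator, were obtained later in \cite{AB1,AB2}.

The first two statements of \cite[Theorem~1.5]{ABL3}, on which the others rest, say that
the optimal state is in $L^p(0,\infty;Y)$ for $2\le p\le\infty$, and that it is given by
a semigroup with $\|\Phi(t)\|\le M_1e^{-\omega_1t}$. The $L^2$ bound is built into the
cost. The other bounds come from a bootstrap, which is not quantified. In this form the
conclusions look the same as in the parabolic case, and one may ask whether the hyperbolic
component is really so harmless. Can the optimal feedback produce a large transient in a
system whose free dynamics has none? A natural test is to give the control a small weight
$\alpha$, or equivalently to replace $B$ by $\alpha^{-1/2}B$.

In finite dimensions this is the classical {\em cheap control} limit \cite{KS}. Large
transients are known there as {\em peaking} \cite{SK}, and Francis and Glover \cite{FG}
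characterized the regulators whose optimal states stay bounded as $\alpha\to0$. Still in
finite dimensions, the decay rate of the optimal regulator is estimated in \cite{EY},
and the smallest transient compatible with a prescribed decay rate is studied in
\cite{QW}. Cheap control of PDEs goes back to Lions \cite{Lions}. We know of no earlier
sharp estimate of the peaking for the class of \cite{ABL3}, or for its thermoelastic
example.

\medskip
{\bf Present work. }
Throughout, the observation operator is the identity. Our first result is that, within
the class of \cite{ABL3}, the worst growth of $M_1$ is $\alpha^{-1/(4(1-\gamma))}$ (up to
an arbitrarily small loss in the exponent if $\gamma=1/2$), with a corresponding rate for
every $p>2$. So the $L^2$ bound is the only one of these bounds which is uniform in
$\alpha$, and the exponent for $M_1$ tends to infinity as $\gamma\to1$. In our extremal
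system $A$ is normal, $\|e^{At}\|=e^{-t}$ and $G=0$. Its actuators, infinitely many, are
arranged along dyadic trees of frequency intervals. Each of them is weak enough to respect
the singular estimate, but the cost forces them to act together, and so to focus many slow
oscillations into one fast mode.

Our second result concerns the plate of \cite[Section~5]{ABL3}, for which any
$\gamma>3/4$ is allowed. We prove that the exact order of the best $M_1$ is
$\alpha^{-1/2}$, and that $p=4$ is the last exponent with a uniform bound. For analytic
semigroups, by contrast, the bounds are uniform for every finite $p$
(Remark~\ref{r:analytic}).

The following heuristic computation explains the exponent. A packet of elastic waves with
unit energy and frequency $\lambda$ is reflected at the boundary in a time $1/\lambda$. A
temperature pulse of height $a$, applied during this time, lowers the integrated
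mechanical energy by about $a/\lambda$. It also creates a thermal layer of thickness
$\lambda^{-1/2}$, so that its price is about $a^2(\lambda^{-1/2}+\alpha)/\lambda$. The best
height is $a\approx(\lambda^{-1/2}+\alpha)^{-1}$. The energy $a^2\lambda^{-1/2}$ of the
layer is then largest for $\lambda\approx\alpha^{-2}$, where it is about $1/\alpha$.

The proofs do not compute the optimal control. For the lower bounds we test the optimality
condition with a control whose response consists of a short, tall pulse and a small
remainder. For the upper bound on the plate we combine the spectral factorization approach
to the LQ-problem \cite{St,WW} with a weighted inequality for the Riesz projection.

\medskip
{\bf Paper outline. }
Section~\ref{s:main} contains the assumptions and the main Theorems~\ref{t:class} and
\ref{t:plate}. The abstract upper bounds are proved in Section~\ref{s:upper}, and the
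extremal system is built in Section~\ref{s:tree}. Section~\ref{s:plate} is devoted to the
plate. The Appendix recalls the proof of a known trace estimate.

\section{The mathematical problem. Main results}\label{s:main}

Let $Y$ and $U$ be separable complex Hilbert spaces, and consider
\begin{equation}\label{e:state}
y'=Ay+Bu,\qquad y(0)=x\in Y.
\end{equation}
The following are the hypotheses of \cite{ABL3} when the observation operator is the
identity. We write $A^\epsilon$ for $(-A)^\epsilon$.

\begin{assumptions}\label{h:main}
$A$ generates a $C_0$-semigroup on $Y$ with $\|e^{At}\|\le Me^{-\omega t}$, $\omega>0$,
and $A^{-1}B\in\cL(U,Y)$. On $\cD(A^*)$ one has $B^*e^{A^*t}=F(t)+G(t)$, where, for some
$\gamma\in(0,1)$ and $N,\eta,T,\epsilon>0$:
\begin{description}
\item[(i)] $\|F(t)\|_{\cL(Y,U)}\le Nt^{-\gamma}e^{-\eta t}$ for $t>0$;
\item[(ii)] $G(\cdot)\in\cL(Y,L^p(0,T;U))$ for every $p\in[1,\infty)$;
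\item[(iii)] $G(\cdot){A^*}^{-\epsilon}\in\cL(Y,C([0,T];U))$,
${A^*}^{\epsilon}A^{-\epsilon}\in\cL(Y)$, and $B^*e^{A^*\cdot}{A^*}^{\epsilon}$ extends
to an element of $\cL(Y,L^q(0,T;U))$ for some $q\in(1,2)$.
\end{description}
\end{assumptions}

\begin{problem}\label{p:lq}
Given $\alpha\in(0,1]$ and $x\in Y$, minimize
\[
J_\alpha(u)=\int_0^\infty\big(\|y(t)\|_Y^2+\alpha\|u(t)\|_U^2\big)\,dt
\]
over $u\in L^2(0,\infty;U)$, where $y$ solves \eqref{e:state}.
\end{problem}

By \cite[Theorem~1.5]{ABL3}, applied to $\alpha^{-1/2}B$, there is a unique optimal pair
$(u_\alpha,y_\alpha)$, and $y_\alpha(t)=\Phi_\alpha(t)x$ with $\Phi_\alpha$ an
exponentially stable $C_0$-semigroup. We study the finite quantities
\[
K_p(\alpha)=\sup_{\|x\|_Y\le1}\|\Phi_\alpha(\cdot)x\|_{L^p(0,\infty;Y)},
\qquad 2\le p\le\infty .
\]

\begin{remark}\label{r:M1}
Every constant $M_1$ in an estimate $\|\Phi_\alpha(t)\|\le M_1e^{-\omega_1t}$ is at least
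$K_\infty(\alpha)$. Conversely, one can take $M_1=CK_\infty(\alpha)$ and
$\omega_1=\omega/M^2$, with $C$ independent of $\alpha$. Indeed, the cost $j(t)$ which
remains after time $t$ is the optimal cost from $y_\alpha(t)$. Hence
$2\omega_1j(t)\le\|y_\alpha(t)\|^2\le-j'(t)$, and $j(t)\le Ce^{-2\omega_1t}\|x\|^2$. For
$t\ge1$, restart the semigroup from a time $s\in[t-1,t]$ with
$\|y_\alpha(s)\|^2\le j(t-1)$.
\end{remark}

The PDE example of \cite{ABL3} is the following. Let $\Omega\subset\R^2$ be a bounded
domain with smooth boundary $\Gamma$ and outer normal $\nu$, and let $\rho>0$. The system is
\begin{equation}\label{e:plate}
\begin{cases}
w_{tt}-\rho\Delta w_{tt}+\Delta^2w+\Delta\theta=0&\text{in }\Omega\times(0,\infty),\\
\theta_t-\Delta\theta-\Delta w_t=0&\text{in }\Omega\times(0,\infty),\\
w=\partial_\nu w=0,\quad\theta=u&\text{on }\Gamma\times(0,\infty).
\end{cases}
\end{equation}
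The state $y=(w,w_t,\theta)$ lies in $Y=H^2_0(\Omega)\times H^1_0(\Omega)\times L^2(\Omega)$,
normed by the physical energy
\[
\|y\|_Y^2=\int_\Omega\big(|\Delta w|^2+|w_t|^2+\rho|\nabla w_t|^2+|\theta|^2\big).
\]
The free semigroup is contractive and exponentially stable \cite{AL97}. With
$U=L^2(\Gamma)$, Assumptions~\ref{h:main} hold for every $\gamma\in(3/4,1)$
\cite[Section~5]{ABL3}. They are inherited when $U$ is a closed subspace of $L^2(\Gamma)$.

\subsection{Statement of the main results}

Set
\[
\sigma(\gamma,p)=\frac1{2(1-\gamma)}\Big(\frac12-\frac1p\Big).
\]

\begin{theorem}\label{t:class}
The following statements hold for Problem~\ref{p:lq}.
\begin{enumerate}
\item[A1.] Under Assumptions~\ref{h:main} with $\gamma\ne1/2$, there is a constant $C$
such that
\[
K_p(\alpha)\le C\alpha^{-\sigma(\gamma,p)},\qquad 0<\alpha\le1,\quad2\le p\le\infty.
\]
If $\gamma=1/2$, this holds with $\sigma(\gamma',p)$, for any fixed $\gamma'\in(1/2,1)$.
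\item[A2.] For every $\gamma\in(0,1)$ there is a system, with $\dim U=\infty$, which
satisfies Assumptions~\ref{h:main} with this $\gamma$ and with $G=0$, and for which
\[
K_p(\alpha)\ge c\,\alpha^{-\sigma(\gamma,p)},\qquad0<\alpha\le\alpha_0,\quad2\le p\le\infty,
\]
with some $c,\alpha_0>0$. Its generator is normal, has compact resolvent, and satisfies
$\|e^{At}\|=e^{-t}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:plate}
Consider Problem~\ref{p:lq} for the plate \eqref{e:plate}, where $U\ne\{0\}$ is any closed
subspace of $L^2(\Gamma)$.
\begin{enumerate}
\item[P1.] There is a constant $C$ such that, for $0<\alpha\le1$,
\[
K_p(\alpha)\le C\quad(2\le p\le4),\qquad
K_p(\alpha)\le C\alpha^{-\frac12+\frac2p}\quad(4<p\le\infty).
\]
The mechanical part of the energy of $y_\alpha(t)$ never exceeds
$C\log(2/\alpha)\|x\|_Y^2$.
\item[P2.] Let $4<p\le\infty$ and $0\le t_1<t_2<\infty$. There are $c,\alpha_0>0$ such
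that, for each $\alpha\le\alpha_0$, some initial state with unit energy and zero
temperature gives
\[
\|y_\alpha\|_{L^p(t_1,t_2;Y)}\ge c\,\alpha^{-\frac12+\frac2p}.
\]
In particular, $\sup_{t_1<t<t_2}\|\Phi_\alpha(t)\|^2$ has exact order $1/\alpha$.
\item[P3.] For every $x\in Y$ the states $y_\alpha$ converge in $L^2(0,\infty;Y)$, as
$\alpha\to0$, to a function $y_{0+}\in L^4(0,\infty;Y)$. For $x$ in a residual subset of
$Y$, one has $y_{0+}\notin L^p(t_1,t_2;Y)$ for all $p>4$ and all $0\le t_1<t_2$.
\end{enumerate}
\end{theorem}

\begin{remarks}
(i) Theorem~\ref{t:plate} covers a single actuator with an arbitrary nonzero profile, as
well as controls supported in an arbitrary arc of $\Gamma$. By P1, the energy at the peak
is mostly thermal.

(ii) Peaking also occurs with the weight $\alpha=1$ used in \cite{ABL3}. Dilate space by
$\ell$ and time by $\ell^2$, and multiply $w$ by $\ell^2$. The problem on $\Omega$ with
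weight $1/\ell$ becomes the problem on $\ell\Omega$ with weight $1$ and inertia
$\ell^2\rho$. On these plates, the largest amplification of the energy is therefore of
exact order $\ell$ as $\ell\to\infty$.
\end{remarks}

\subsection{Notation}

The norm of $L^p(0,\infty;Z)$, for a Hilbert space $Z$, is $\|\cdot\|_p$, and the inner
product of $L^2(0,\infty;Z)$ is $\langle\cdot,\cdot\rangle$. Inner products are linear in
the first argument. Functions on $(0,\infty)$ are extended by zero, and
$\tilde f(\tau)=\int_\R e^{-i\tau t}f(t)\,dt$. The positive constants $c$ and $C$ never
depend on $\alpha$ or on the frequency parameter $\lambda$. Statements of \cite{ABL3} are
numbered as in its arXiv version.

\section{The optimal state: upper bounds}\label{s:upper}

\subsection{Preliminary results}

The input-to-state map is $Lu(t)=\int_0^te^{A(t-s)}Bu(s)\,ds$. It splits as
$L=L_{(1)}+L_{(2)}$, the convolutions with $F^*$ and $G^*$. We use the following facts
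from \cite[Propositions~2.1, 2.5, 2.6 and Section~3.1]{ABL3}.
\begin{itemize}
\item $G(\cdot)\in\cL(Y,L^r(0,\infty;U))$ for $1\le r<\infty$.
\item $L$ is bounded from $L^2$ to $L^2$, and $L_{(2)}$ is bounded from $L^r$ to $L^s$
for $1<r\le s\le\infty$. By duality, $L_{(2)}^*$ is bounded from $L^2$ to $L^r$ for
$2\le r<\infty$.
\item $y_\alpha=e^{A\cdot}x+Lu_\alpha$ and $\alpha u_\alpha=-L^*y_\alpha$.
\end{itemize}
The last two identities give
\begin{equation}\label{e:opt}
-\langle e^{A\cdot}x,L\varphi\rangle
=\langle Lu_\alpha,L\varphi\rangle+\alpha\langle u_\alpha,\varphi\rangle
\qquad\forall\varphi\in L^2(0,\infty;U).
\end{equation}
Since $J_\alpha(u_\alpha)\le J_\alpha(0)$, we also have
\begin{equation}\label{e:L2}
\|y_\alpha\|_2+\|Lu_\alpha\|_2+\alpha^{1/2}\|u_\alpha\|_2\le C\|x\|.
\end{equation}

\subsection{An estimate in the time domain}

\begin{proof}[Proof of Statement A1 of Theorem~\ref{t:class}]
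Let $\|x\|\le1$ and $h=c_0\alpha^{1/(2-2\gamma)}$, where $c_0\in(0,1]$ will be fixed
below. It suffices to prove that $\|y_\alpha\|_\infty\le Ch^{-1/2}$, because
interpolation with \eqref{e:L2} then gives the bound for every $p$.

\smallskip\noindent
1. Let $\gamma<1/2$ and $c_0=1$. By Assumption (i), and by H\"older's inequality for $G$
with $r=1/\gamma$,
\[
\|B^*e^{A^*\cdot}z\|_{L^2(0,h;U)}\le Ch^{1/2-\gamma}\|z\|.
\]
Given $t\ge h$, use \eqref{e:L2} to choose $s\in[t-h,t]$ with
$\|y_\alpha(s)\|\le Ch^{-1/2}$. If $t<h$, take $s=0$. Variation of constants on $[s,t]$
yields
\[
\|y_\alpha(t)\|\le Ch^{-1/2}+Ch^{1/2-\gamma}\alpha^{-1/2}\le Ch^{-1/2}.
\]

\smallskip\noindent
2. Let $\gamma>1/2$, and fix a finite $r$ with $1/r<\min\{1-\gamma,\gamma-1/2\}$. We split
the kernel $F$ at $t=h$. Its norm in $L^1(0,h)$ is at most $Ch^{1-\gamma}$, and its norm in
$L^2(h,\infty)$ is at most $Ch^{1/2-\gamma}$. Thus \eqref{e:L2} gives
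\[
\|L_{(1)}^*y_\alpha\|_\infty\le C\big(h^{1-\gamma}\|y_\alpha\|_\infty+h^{1/2-\gamma}\big),
\qquad\|L_{(2)}^*y_\alpha\|_r\le C,
\]
and also
\[
\|y_\alpha(t)\|\le C\alpha^{-1/2}h^{1/2-\gamma}
+N\int_0^hs^{-\gamma}\|u_\alpha(t-s)\|\,ds .
\]
Insert $\alpha u_\alpha=-L^*y_\alpha$ in the last integral. Since
$h^{-1/r}\le h^{1/2-\gamma}$, we obtain
\[
\|y_\alpha\|_\infty\le C\alpha^{-1/2}h^{1/2-\gamma}
+C\alpha^{-1}h^{1-\gamma}\big(h^{1-\gamma}\|y_\alpha\|_\infty+h^{1/2-\gamma}\big),
\]
with $C$ independent of $c_0$. We know that $\|y_\alpha\|_\infty$ is finite, and its
coefficient on the right is $Cc_0^{2-2\gamma}$. Fix $c_0$ so that this coefficient is at
most $1/2$. The other two terms are then $O(h^{-1/2})$.

\smallskip\noindent
3. If Assumption (i) holds with $\gamma=1/2$, it holds with any $\gamma'\in(1/2,1)$, after
changing $N$ and $\eta$. So Step 2 applies.
\end{proof}

\subsection{An estimate in the frequency domain}

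Let $W(\tau)=(i\tau-A)^{-1}B$, so that $\widetilde{Lu}=W\tilde u$. The function $W$ is
bounded, because $L$ is bounded on $L^2$. Given $x$, let $f(\tau)=(i\tau-A)^{-1}x$ be the
Fourier transform of the free trajectory, and define
\begin{gather*}
e(\tau)=\big(\|W(\tau)\tilde u_\alpha(\tau)\|^2+\alpha\|\tilde u_\alpha(\tau)\|^2\big)^{1/2},\\
m(\tau)=\sup_{0\ne u\in U}
\frac{|(f(\tau),W(\tau)u)_Y|}{(\|W(\tau)u\|^2+\alpha\|u\|^2)^{1/2}}.
\end{gather*}

\begin{lemma}\label{l:weight}
For $0\le a<1$ there is a constant $C_a$, depending only on $a$, such that
\[
\int_\R|\tau|^ae(\tau)^2\,d\tau\le C_a\int_\R|\tau|^am(\tau)^2\,d\tau .
\]
\end{lemma}

\begin{proof}
The function $\alpha I+W^*W$ is bounded and uniformly positive. By the spectral
factorization theorem (\cite{RR}; see also \cite{St,WW}), it equals $\Xi^*\Xi$ a.e., where
$\Xi$ and $\Xi^{-1}$ are boundary values of bounded analytic $\cL(U)$-valued functions on
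the right half-plane. Put $k=(\Xi^*)^{-1}W^*f$. Then $\|k(\tau)\|=m(\tau)$ and
$\|\Xi(\tau)\tilde u_\alpha(\tau)\|=e(\tau)$. Moreover,
\[
2\pi\big(J_\alpha(u)-J_\alpha(0)\big)=\|\Xi\tilde u+k\|_{L^2(\R;U)}^2-\|k\|_{L^2(\R;U)}^2 .
\]
As $u$ varies, $\Xi\tilde u$ ranges over the whole Hardy space. Hence
$\Xi\tilde u_\alpha=-P_+k$, where $P_+$ is the Riesz projection. This projection is bounded
on $L^2(\R,|\tau|^ad\tau)$ for $|a|<1$ \cite{HMW}. Expanding in an orthonormal basis gives
the same bound for $U$-valued functions.
\end{proof}

\begin{remark}\label{r:analytic}
If $e^{At}$ is analytic, then $m(\tau)\le\|f(\tau)\|\le C\|x\|/(1+|\tau|)$. The Lemma and
the Sobolev embedding then show that $K_p(\alpha)$ is bounded for each finite $p$. So the
growth found in A2 and P2 for finite $p$ cannot occur in the parabolic theory.
\end{remark}

\section{An extremal system}\label{s:tree}

In this section we prove Statement A2. We fix $\gamma\in(0,1)$. The number
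$\delta\in(0,1)$ is a small absolute constant, to be chosen at the end.

\subsection{The construction}

Let $n\ge0$ and $\lambda=2^n$. Consider the dyadic subintervals $I$ of the {\em root}
$O=[\lambda,2\lambda)$ with length $|I|=2^{-k}\lambda$, where the depth $k=k(I)$ runs from
$0$ to $n$. The $\lambda$ intervals of length $1$ are the {\em leaves}. Let $c_I$ be the
centre of $I$, and $I'$ its parent.

Each interval carries a scalar control $u_I$ and a scalar state $\zeta_I$. Each leaf
carries one more state $\xi_I$. With
\[
v_I=\lambda^{\gamma-1}(k+1)^3u_I,\qquad v_{O'}=0,
\]
the equations are
\begin{equation}\label{e:tree}
\begin{aligned}
\dot\zeta_I&=(-|I|+ic_I)\zeta_I+(k+1)|I|\,(v_I-v_{I'})&&\text{for all }I,\\
\dot\xi_I&=(-1+ic_I)\xi_I+\delta v_I&&\text{for all leaves }I.
\end{aligned}
\end{equation}
States and controls have the Euclidean norms. Our system $(A,B)$ is the orthogonal sum of
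these finite dimensional blocks over $n\ge0$.

\begin{lemma}
The operator $A$ is normal, has compact resolvent, and $\|e^{At}\|=e^{-t}$.
Assumptions~\ref{h:main} hold with the given $\gamma$ and with $G=0$.
\end{lemma}

\begin{proof}
The operator $A$ is diagonal. The eigenvalues of the $n$-th block have modulus between
$\lambda$ and $3\lambda$, and their largest real part is $-1$. This proves the first
assertion, and shows that ${A^*}^\epsilon A^{-\epsilon}$ is bounded.

In the $n$-th block, the part of $B$ which acts on the states of depth $k$ has norm at
most $C(k+1)^42^{-k}\lambda^\gamma$. For $k=n$ this includes the states $\xi_I$. On these
states $e^{At}$ has norm $e^{-2^{-k}\lambda t}$. For $0\le\epsilon<1-\gamma$ we have
\[
e^{-2^{-k}\lambda t}\le Ce^{-t/2}(2^{-k}\lambda t)^{-\gamma-\epsilon}.
\]
Hence, uniformly in $n$,
\[
\|A^\epsilon e^{At}B\|\le Ct^{-\gamma-\epsilon}e^{-t/2}
\sum_{k\ge0}(k+1)^42^{-k(1-\gamma-\epsilon)}\le C_\epsilon t^{-\gamma-\epsilon}e^{-t/2}.
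\]
The case $\epsilon=0$ gives Assumption (i), and the boundedness of
$A^{-1}B=-\int_0^\infty e^{At}B\,dt$. Any $\epsilon\in(0,1-\gamma)$ gives (iii), with $q$
close to $1$.
\end{proof}

\subsection{The lower bound}

We work in the $n$-th block. In this subsection the constants $C$ are absolute. Let
$(\zeta^u,\xi^u)$ be the components of $Lu$ in this block. By \eqref{e:tree},
\[
\tilde\zeta^u_I=(k+1)a_I(\tilde v_I-\tilde v_{I'}),\qquad
\tilde\xi^u_I=\delta a_I\tilde v_I,\qquad
a_I(\tau):=\frac{|I|}{|I|+i(\tau-c_I)}.
\]
The next Lemma says that one cannot act on the states $\xi$ without paying for the states
$\zeta$.

\begin{lemma}\label{l:poincare}
For every control $u$ we have $\|\xi^u\|_2\le C\delta\|\zeta^u\|_2$.
\end{lemma}

\begin{proof}
For a leaf $I$ we have $v_I=\sum_{J\supseteq I}(v_J-v_{J'})$. By the Cauchy--Schwarz
inequality,
\[
|\tilde v_I|^2\le C\sum_{J\supseteq I}(k(J)+1)^2|\tilde v_J-\tilde v_{J'}|^2 .
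\]
It therefore suffices to show that, for every $J$,
\[
\sum_{\text{leaves }I\subseteq J}|a_I(\tau)|^2\le C|a_J(\tau)|^2 .
\]
If $|\tau-c_J|\le|J|$, the sum is at most $C$, while $|a_J|^2\ge1/2$. Otherwise
$|\tau-c_I|\ge|\tau-c_J|/2$, and the sum is at most $4|J|/|\tau-c_J|^2\le8|a_J|^2$.
\end{proof}

\begin{proposition}[Statement A2 of Theorem~\ref{t:class}]
If $\delta$ is small enough and $\alpha\lambda^{2-2\gamma}\le\delta^4$, with $\lambda=2^n$,
then
\[
K_p(\alpha)\ge\frac\delta{24}\,\lambda^{1/2-1/p},\qquad2\le p\le\infty .
\]
\end{proposition}

Statement A2 follows, with $\alpha_0=\delta^4$, by taking the largest admissible $n$.

\begin{proof}
1. {\em A test control.} Let $\psi(t)=\lambda^{1/2}e^{(-\lambda+ic_O)t}$ for $t>0$, so that
$|\tilde\psi|\le\lambda^{-1/2}$. Put
\[
d_k=\delta^{-2}(k+1)^4,\qquad\chi_I(\tau)=\frac{d_k|I|}{d_k|I|+i(\tau-c_I)} .
\]
Both $a_I$ and $\chi_I$ are Fourier transforms of functions with norm $1$ in
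$L^1(0,\infty)$. Let $\varphi$ be the control, supported in the $n$-th block, for which
$\tilde v_I=\chi_I\tilde\psi$. The lengths of the intervals of a given depth add up to
$\lambda$, and $\int|\chi_I|^2=\pi d_k|I|$. Therefore
\[
\alpha\|\varphi\|_2^2\le C\alpha\lambda^{2-2\gamma}\sum_k(k+1)^{-6}d_k\le C\delta^2 .
\]
There are $\lambda$ leaves, so $\|\xi^\varphi\|_2^2\le C\delta^2$ as well.

Now let $I\ne O$. We have $|1-\chi_I|\le\min\{1,|\tau-c_I|/(d_k|I|)\}$, and similarly for
$I'$. Since $d_{k-1}\ge d_k/16$ and $|c_I-c_{I'}|\le|I|$, this gives
\[
|a_I|\,|\chi_I-\chi_{I'}|\le C\min\{|a_I|,d_k^{-1}\}.
\]
The square of the right hand side has integral at most $C|I|/d_k$. Consequently,
\[
\sum_{I\ne O}\|\zeta_I^\varphi\|_2^2\le C\sum_k(k+1)^2d_k^{-1}\le C\delta^2.
\]
Altogether,
\begin{equation}\label{e:small}
\alpha\|\varphi\|_2^2+\|\xi^\varphi\|_2^2+\sum_{I\ne O}\|\zeta^\varphi_I\|_2^2\le C\delta^2 .
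\end{equation}
The remaining component has Fourier transform $a_O\chi_O\tilde\psi$. By Young's inequality,
with $1/p+1/p'=1$,
\begin{equation}\label{e:root}
\|\zeta_O^\varphi\|_{p'}\le\|\psi\|_{p'}\le\lambda^{1/p-1/2}.
\end{equation}

\smallskip\noindent
2. {\em The initial state.} Let the only nonzero coordinates of $x$ be $\xi_I(0)=x_I$, with
$|x_I|=\lambda^{-1/2}$ for all leaves of the $n$-th block. Then $\|x\|=1$. By Parseval's
identity and Poisson's formula,
$\langle e^{A\cdot}x,L\varphi\rangle=\delta\sum_Ix_I\overline{b_I}$, where
\[
b_I=\frac1{2\pi}\int_\R|a_I|^2\chi_I\tilde\psi\,d\tau
=\frac12\cdot\frac{d_n}{d_n+1}\cdot\frac{\lambda^{1/2}}{\lambda+1+i(c_I-c_O)}.
\]
Thus $|b_I|\ge\lambda^{-1/2}/12$. We choose the phases of the $x_I$ so that
\[
\langle e^{A\cdot}x,L\varphi\rangle\ge\delta/12 .
\]

\smallskip\noindent
3. {\em The optimal state.} Testing \eqref{e:opt} with $u_\alpha$ itself, and using
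Lemma~\ref{l:poincare}, we get
\[
\|Lu_\alpha\|_2^2+\alpha\|u_\alpha\|_2^2\le\|\xi^{u_\alpha}\|_2\le C\delta\|Lu_\alpha\|_2 .
\]
So the left hand side is at most $C\delta^2$. Now test \eqref{e:opt} with $\varphi$. By
\eqref{e:small},
\[
\delta/12\le|\langle\zeta_O^{u_\alpha},\zeta_O^\varphi\rangle|+C\delta^2 .
\]
Fix $\delta$ so that $C\delta\le1/24$. Since $\zeta_O(0)=0$, the function
$\zeta_O^{u_\alpha}$ is a coordinate of $y_\alpha$. H\"older's inequality and
\eqref{e:root} complete the proof.
\end{proof}

\section{The thermoelastic plate with boundary thermal control}\label{s:plate}

\subsection{The free dynamics. Basic facts}

We write $\|\cdot\|_\Omega$ and $\|\cdot\|_\Gamma$ for the $L^2$ norms, and likewise for
the inner products. We shall often use the trace inequality
\begin{equation}\label{e:trace}
\|g\|_\Gamma^2\le C\|g\|_\Omega\|g\|_{H^1(\Omega)} .
\end{equation}
Let $A_D=-\Delta$ with Dirichlet conditions, and set
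\[
\cM=I+\rho A_D,\qquad E=A_D\cM^{-1}=\rho^{-1}(I-\cM^{-1}),\qquad\kappa=\frac1{2\rho}.
\]
Let $V=H_0^1(\Omega)$, with norm $\|\cM^{1/2}v\|_\Omega$, and let $X=H^2_0(\Omega)\times V$
be the mechanical space. We write $y=(z,\theta)\in X\times L^2(\Omega)$, with $z=(w,v)$.
The operator
\[
A_0z=(v,-\cM^{-1}\Delta^2w),\qquad\cD(A_0)=(H^3\cap H_0^2)\times H_0^2,
\]
is skew-adjoint in $X$. The generator of \eqref{e:plate} and its adjoint have the common
domain $\cD(A_0)\times\cD(A_D)$, and
\begin{align*}
Ay&=\big(A_0z+(0,E\theta),\,-A_D(\theta+v)\big),\\
A^*y&=\big(-A_0z-(0,E\theta),\,-A_D(\theta-v)\big);
\end{align*}
see \cite{LT-thermo,BL}. They are conjugate under $v\mapsto-v$, and
$\re(Ay,y)_Y=-\|\nabla\theta\|_\Omega^2$. The control operator is given by
$(B^*y,u)_U=-(\partial_\nu\theta,u)_\Gamma$.

We introduce two boundary operators:
\[
\cC y=\cC z=\Delta w|_\Gamma,\qquad\cT g=\partial_\nu\cM^{-1}g\quad(g\in L^2(\Omega)).
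\]
By \eqref{e:trace},
\begin{equation}\label{e:CT}
\|\cC y\|_\Gamma^2\le C\|y\|_Y\|A^*y\|_Y,\qquad
\|\cT g\|_\Gamma^2\le C\|g\|_{H^{-1}(\Omega)}\|g\|_\Omega .
\end{equation}
Pairing $\Delta^2w$ with $\cM^{-1}g$ and using Green's formula, we find
\begin{equation}\label{e:green}
-\cM^{-1}\Delta^2w=E\Delta w+\cT^*\cC z,\qquad z\in\cD(A_0).
\end{equation}
This is a variant of the identity used in \cite{BL,ABL3}, where the trace $\cC z$ gives
rise to the component $G$. The same trace will produce the peak.

The next Lemma is the known hidden regularity of the clamped plate (cf.\
\cite{LL,AL97}). A proof is recalled in the Appendix.

\begin{lemma}\label{l:hidden}
For $z\in C^1([0,1];X)\cap C([0,1];\cD(A_0))$,
\[
\|\cC z\|_{L^2(0,1;L^2(\Gamma))}\le C\big(\|z(0)\|_X+\|z'-A_0z\|_{L^1(0,1;X)}\big).
\]
In particular, $\|\cC z\|_\Gamma\le C(\|z\|_X+\|(i\tau-A_0)z\|_X)$ for all
$z\in\cD(A_0)$ and $\tau\in\R$.
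\end{lemma}

Part (ii) below is a form of the structural decomposition of Lasiecka and Triggiani
\cite{LT-thermo}. We prove the version we need.

\begin{lemma}\label{l:free}
{\rm(i)} If $\theta$ is the thermal component of $e^{At}x$, then
\[
\int_\R|\tau|^a\|\tilde\theta(\tau)\|_\Omega^2\,d\tau\le C_a\|x\|_Y^2,\qquad0\le a<1 .
\]
{\rm(ii)} If $z_n\rightharpoonup0$ in $X$, then for each $t\ge0$, strongly in $Y$,
\[
e^{At}(z_n,0)-(e^{-\kappa t}e^{A_0t}z_n,0)\to0,\qquad
e^{A^*t}(z_n,0)-(e^{-\kappa t}e^{-A_0t}z_n,0)\to0 .
\]
\end{lemma}

\begin{proof}
Let $y=(w,v,\theta)=e^{At}x$, at first with $x\in\cD(A)$. The energy identity bounds
$\theta$ in $L^2(0,\infty;V)$. Lemma~\ref{l:hidden} on consecutive unit intervals,
together with exponential stability, gives $\|\cC y\|_2\le C\|x\|$. By \eqref{e:green},
$v_t=E(\Delta w+\theta)+\cT^*\cC y$. Hence, with $\zeta=\theta+v$,
\begin{equation}\label{e:zeta}
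\zeta_t+A_D\zeta=v_t,\qquad\|v_t\|_{L^2(0,\infty;L^2(\Omega))}\le C\|x\|_Y .
\end{equation}
This extends to all $x\in Y$ by density.

(i) We have $i\tau\tilde v=v(0)+\widetilde{v_t}$ and
$(i\tau+A_D)\tilde\zeta=\zeta(0)+\widetilde{v_t}$. Thus
$\|\tilde\theta\|_\Omega\le C|\tau|^{-1}(\|x\|+\|\widetilde{v_t}\|_\Omega)$, which settles
the range $|\tau|\ge1$. On $|\tau|\le1$ use Plancherel's theorem.

(ii) Take $x=(z_n,0)$ and a finite $T$. For each $t$, $y(t)$ tends weakly to zero. So
$w(t)\to0$ in $V$ and $v(t)\to0$ in $L^2(\Omega)$, boundedly in $t$. Since $\zeta(0)=v(0)$
is bounded in $V$, \eqref{e:zeta} shows that $\zeta$ is bounded in
$C([0,T];V)\cap L^2(0,T;\cD(A_D))$. Hence $\zeta(t)\to0$, and so $\theta(t)\to0$, in
$L^2(\Omega)$. By interpolation, $\zeta\to0$ in $L^2(0,T;V)$. The function
$z^\sharp=(w,v+\kappa w)$ is a mild solution of
\[
z^\sharp_t=(A_0-\kappa)z^\sharp+\big(0,\,E\zeta+2\kappa\cM^{-1}v+\kappa^2w\big).
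\]
The forcing term tends to zero in $L^1(0,T;X)$, and $z^\sharp(t)-z(t)\to0$ for each $t$.
This proves the first limit. The second follows by the conjugation $v\mapsto-v$.
\end{proof}

\subsection{The input-to-state map at high frequencies}

For $|\arg s|\le3\pi/4$ let $D_su\in L^2(\Omega)$ be the solution of $\Delta g=sg$,
$g|_\Gamma=u$. It is defined by transposition,
$D_s^*=-\partial_\nu(\bar s+A_D)^{-1}$, and it depends analytically on $s$. We use the
principal branch of $s^{1/2}$, and write $d$ for the distance from $\Gamma$.

\begin{lemma}\label{l:layer}
In the above sector, $\|D_s\|\le C(1+|s|)^{-1/4}$. For $s=i\tau$, $|\tau|\ge1$, and
$g=D_su$,
\begin{equation}\label{e:layer}
\|g\|_{H^{-1}(\Omega)}\le C|\tau|^{-1/2}\|g\|_\Omega,\qquad
\|\cT g\|_\Gamma\le C|\tau|^{-1/4}\|g\|_\Omega .
\end{equation}
Moreover, for every $u\in L^2(\Gamma)$,
\begin{equation}\label{e:limit}
s^{1/2}\cT D_su\to-\rho^{-1}u\quad\text{in }L^2(\Gamma),\qquad s=i\tau,\ |\tau|\to\infty .
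\end{equation}
\end{lemma}

\begin{proof}
The operator $(\bar s+A_D)^{-1}$ has norm $O((1+|s|)^{-1/2})$ from $L^2$ to $H^1$, and
$O(1)$ from $L^2$ to $H^2$. So the first bound follows from \eqref{e:trace}.

Let $s=i\tau$. Multiply $\Delta g=sg$ by $d_r^2\bar g$, where $d_r=(d-r)_+$ and $r>0$.
Since $s$ is imaginary, we obtain
\[
|\tau|\,\|d_rg\|_\Omega^2+\|d_r\nabla g\|_\Omega^2
\le2\sqrt2\,\|g\|_\Omega\|d_r\nabla g\|_\Omega .
\]
Absorbing the gradient term and letting $r\to0$ gives
$|\tau|\,\|dg\|_\Omega^2\le2\|g\|_\Omega^2$. Hardy's inequality
$\|\phi/d\|_\Omega\le C\|\phi\|_V$ now yields the first estimate in \eqref{e:layer}. The
second follows from \eqref{e:CT}.

In particular the operators $s^{1/2}\cT D_s$ are uniformly bounded, and it suffices to
prove \eqref{e:limit} for smooth $u$. Extend $u$ to a smooth function supported near
$\Gamma$, and put $g_0=e^{-s^{1/2}d}u$. Then $\partial_\nu g_0=s^{1/2}u+O(1)$ and
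$\|(s-\Delta)g_0\|_\Omega=O(|s|^{1/4})$. The difference $g_0-D_su$ equals
$(s+A_D)^{-1}(s-\Delta)g_0$. By the first bound of the Lemma, its normal derivative is
$O(1)$ in $L^2(\Gamma)$. Thus $\partial_\nu D_su=s^{1/2}u+O(1)$. Finally,
\[
\cM^{-1}D_su=\frac{D_su-D_{1/\rho}u}{1-\rho s},
\]
and taking normal derivatives gives \eqref{e:limit}.
\end{proof}

\begin{proposition}\label{p:transfer}
Let $s=i\tau$, $f=(f_1,f_2,f_3)\in Y$ and $q=(\bar s-A^*)^{-1}f$. Then
$\|\cC q\|_\Gamma\le C\|f\|_Y$. If $|\tau|\ge1$, $u\in U$ and $g=D_su$, then
\begin{equation}\label{e:expansion}
\big|(f,W(\tau)u)_Y-(f_3,g)_\Omega-(\cC q,\cT g)_\Gamma\big|
\le C|\tau|^{-1/2}\|f\|_Y\|g\|_\Omega .
\end{equation}
Consequently, if $\Pi$ denotes the projection of $Y$ onto $X$, then for all $\tau\in\R$
\begin{gather}
\|W(\tau)\|\le C(1+|\tau|)^{-1/4},\qquad
\|\Pi W(\tau)u\|_X\le C(1+|\tau|)^{-1/4}\|W(\tau)u\|_Y,\label{e:W}\\
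\|W(\tau)u-(0,D_{i\tau}u)\|_Y\le C(1+|\tau|)^{-1/2}\|u\|_\Gamma .\label{e:W-D}
\end{gather}
\end{proposition}

\begin{proof}
Write $q=(z,\theta)$, $z=(w,v)$. Exponential stability gives $\|q\|\le C\|f\|$, and
$\|\nabla\theta\|_\Omega^2=\re(f,q)_Y\le C\|f\|^2$. Hence $\|(s-A_0)z\|_X\le C\|f\|$, and
Lemma~\ref{l:hidden} bounds $\cC q$.

By \eqref{e:green}, the equation for $q$ reads
\begin{gather*}
\bar sw=f_1-v,\qquad\bar sv=f_2-E(\theta+\Delta w)-\cT^*\cC q,\\
(\bar s+A_D)(\theta-v)=f_3-\bar sv .
\end{gather*}
Since $\partial_\nu v=0$, it follows that
\begin{align*}
(f,W(\tau)u)_Y&=-(\partial_\nu(\theta-v),u)_\Gamma=(f_3-\bar sv,g)_\Omega\\
&=(f_3,g)_\Omega+(\cC q,\cT g)_\Gamma+(E\theta-f_2+E\Delta w,g)_\Omega .
\end{align*}
As $w\in H^2_0(\Omega)$, we have
$(\Delta w,g)_\Omega=(\bar sw,g)_\Omega=(f_1-v,g)_\Omega$. So the last term above is the
inner product of
\[
E\theta-f_2+\rho^{-1}(f_1-v-\cM^{-1}\Delta w)
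\]
with $g$. This function has norm at most $C\|f\|$ in $V$, and \eqref{e:layer} yields
\eqref{e:expansion}.

Taking the supremum over $f$, and using \eqref{e:layer} again, we get
\[
\|W(\tau)u-(0,g)\|_Y\le C|\tau|^{-1/4}\|g\|_\Omega,\qquad|\tau|\ge1.
\]
For large $|\tau|$ this implies that $\|W(\tau)u\|_Y$ and $\|g\|_\Omega$ are comparable.
The estimates \eqref{e:W} and \eqref{e:W-D} follow. On bounded sets of $\tau$ they are
trivial.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Statement P1 of Theorem~\ref{t:plate}]
Let $\|x\|\le1$, and set
\[
\Lambda=\alpha^{-2},\qquad n(\tau)=\min\{1,(\Lambda/|\tau|)^{1/4}\}.
\]
The first estimate in \eqref{e:W} gives
\begin{equation}\label{e:n}
\|W(\tau)u\|\le Cn(\tau)\big(\|W(\tau)u\|^2+\alpha\|u\|^2\big)^{1/2}.
\end{equation}
Let $\theta$ be the thermal component of $e^{At}x$. Split the inner product which defines
$m$ into its thermal and mechanical parts. By \eqref{e:n} and the second estimate in
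\eqref{e:W},
\[
m(\tau)\le\|\tilde\theta(\tau)\|_\Omega+C|\tau|^{-1/4}n(\tau)\|f(\tau)\|_Y .
\]
For $1/2\le a<1$ we have $|\tau|^{a-1/2}n(\tau)^2\le\Lambda^{a-1/2}$. Since
$\int\|f\|^2\le C$, Lemmas~\ref{l:weight} and \ref{l:free}(i) imply
\begin{equation}\label{e:key}
\int_\R|\tau|^{1/2}e(\tau)^2\,d\tau\le C,\qquad
\int_\R|\tau|^{3/4}e(\tau)^2\,d\tau\le C\Lambda^{1/4}.
\end{equation}
The first estimate and \eqref{e:L2} bound $Lu_\alpha$ in
$H^{1/4}(\R;Y)\subset L^4(\R;Y)$. The second estimate and \eqref{e:n} give
\[
\|Lu_\alpha\|_\infty\le C\int_\R n\,e\,d\tau
\le C\Lambda^{1/8}\Big(\int_\R n^2|\tau|^{-3/4}d\tau\Big)^{1/2}
\le C\Lambda^{1/4}=C\alpha^{-1/2}.
\]
The bounds for $K_p$ follow by interpolation between $p=2$, $4$ and $\infty$. Similarly,
by \eqref{e:W}, \eqref{e:n} and the first estimate in \eqref{e:key},
\[
\|\Pi Lu_\alpha\|_\infty^2\le C\int_\R n^2(1+|\tau|)^{-1/2}|\tau|^{-1/2}\,d\tau
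\le C\log(2/\alpha).\qedhere
\]
\end{proof}

\subsection{The lower bound}

Statements P2 and P3 both follow from the next Proposition.

\begin{proposition}\label{p:focus}
Fix $t_0>0$. There are $c_0,\lambda_0,C>0$ with the following property. For each
$\lambda\ge\lambda_0$ there exist $x_\lambda\in X\times\{0\}$, with $\|x_\lambda\|\le C$,
and an $L^2(\Omega)$-valued function $\Theta_\lambda$, vanishing for $t<t_0$, such that
\begin{equation}\label{e:Theta}
\|\Theta_\lambda(t)\|_\Omega\le C\lambda^{5/4}\big(1+\lambda(t-t_0)\big)^{-5/4},
\qquad t>t_0,
\end{equation}
and such that the optimal controls from $x_\lambda$ satisfy
\begin{equation}\label{e:focus}
|\langle Lu_\alpha,(0,\Theta_\lambda)\rangle|\ge\tfrac14\lambda^{1/2}
\qquad\text{whenever }\alpha^2\lambda\le c_0 .
\end{equation}
\end{proposition}

\begin{proof}
Below, $o(\cdot)$ refers to $\lambda\to\infty$. Steps 1--3 do not involve $\alpha$.

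\smallskip\noindent
1. {\em The initial state.} Fix $u_0\in U\setminus\{0\}$, and choose
$b\in C^\infty(\overline\Omega)$ with $(b,u_0)_\Gamma=1$. Let $\chi\in C_c^\infty([0,1))$
satisfy $\chi(r)=r^2/2$ near $0$. For large $\lambda$ put
\[
z_\lambda=\big(\lambda^{-3/2}\chi(\lambda d)\,b,\;0\big),\qquad
x_\lambda=\big(e^{\kappa t_0}e^{-A_0t_0}z_\lambda,\;0\big).
\]
Direct differentiation shows that $z_\lambda\in\cD(A_0)$, and that
\[
\|z_\lambda\|_X\le C,\qquad\|A_0z_\lambda\|_X\le C\lambda,\qquad
z_\lambda\rightharpoonup0,\qquad\cC z_\lambda=\lambda^{1/2}b|_\Gamma .
\]
Hence $\|x_\lambda\|\le C$ and $\|Ax_\lambda\|+\|A^*(z_\lambda,0)\|\le C\lambda$.

Consider the adjoint state of the {\em uncontrolled} trajectory,
\[
q(t)=\int_{\max\{t,0\}}^\infty e^{A^*(r-t)}e^{Ar}x_\lambda\,dr,\qquad t\in\R .
\]
With $Q=\int_0^\infty e^{A^*r}e^{Ar}dr$, we have $q(t)=Qe^{At}x_\lambda$ for $t\ge0$, and
$q(t)=e^{-A^*t}Qx_\lambda$ for $t<0$. On $\cD(A)$ one has $A^*Q=-I-QA$. Therefore
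$q\in(L^1\cap L^2)(\R;\cD(A^*))$, and for $t\ge t_0$
\[
\|A^*q(t)\|\le C\lambda,\qquad\|q(t)-q(t_0)\|\le C\lambda(t-t_0).
\]
Two applications of Lemma~\ref{l:free}(ii) give, for each $r\ge0$,
\[
e^{A^*r}e^{A(r+t_0)}x_\lambda=e^{-2\kappa r}(z_\lambda,0)+o(1).
\]
By dominated convergence, $q(t_0)=\rho\,(z_\lambda,0)+o(1)$ in $Y$. Applying \eqref{e:CT}
to $q(t)-\rho\,(z_\lambda,0)$, we conclude that
\begin{equation}\label{e:Cq}
\|\cC q(t)-\rho\lambda^{1/2}b\|_\Gamma
\le C\lambda^{1/2}\big(o(1)+\lambda(t-t_0)\big)^{1/2},\qquad t\ge t_0,
\end{equation}
where $o(1)$ does not depend on $t$.

\smallskip\noindent
2. {\em A test control.} Let $\mu=k\lambda$, with a large constant $k$, and let
\[
\psi(t)=\mu^2(t-t_0)_+\,e^{-\mu(t-t_0)}.
\]
Then $\int\psi=1$ and, with $s=i\tau$, $\tilde\psi=e^{-st_0}(1+s/\mu)^{-2}$. Define
$\varphi$ by $\tilde\varphi=s^{1/2}\tilde\psi\,u_0$. By the Paley--Wiener theorem,
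$\varphi\in L^2(0,\infty;U)$. We claim that, for a suitable $k$ and all large $\lambda$,
\begin{equation}\label{e:pairing}
|\langle e^{A\cdot}x_\lambda,L\varphi\rangle|\ge\tfrac12\lambda^{1/2}.
\end{equation}

Let $f(\tau)=(s-A)^{-1}x_\lambda$, with thermal component $\tilde\theta(\tau)$. Note that
$\tilde q=(\bar s-A^*)^{-1}f$. We apply Proposition~\ref{p:transfer} with $u=s^{1/2}u_0$,
and then Lemma~\ref{l:layer}. This gives
\[
\big|(f,Ws^{1/2}u_0)_Y+\rho^{-1}(\cC\tilde q,u_0)_\Gamma\big|
\le C|\tau|^{1/4}\|\tilde\theta\|_\Omega+\beta(\tau)\|f\|_Y,
\]
where $\beta$ is a bounded function, independent of $\lambda$, which tends to zero at
infinity. (For $|\tau|\le1$ both terms on the left are $O(\|f\|)$.) By
Lemma~\ref{l:free}(i) with $a=3/4$,
\[
\int_\R|\tau|^{1/4}\|\tilde\theta\|_\Omega|\tilde\psi|\,d\tau
\le C\Big(\int_\R|\tau|^{-1/4}|\tilde\psi|^2d\tau\Big)^{1/2}\le C\mu^{3/8}.
\]
Also $\int\beta\|f\|\,|\tilde\psi|\le C\|\beta\tilde\psi\|_{L^2(\R)}=o(\mu^{1/2})$.
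Parseval's identity and \eqref{e:Cq} now yield, for each fixed $k$,
\begin{align*}
\langle e^{A\cdot}x_\lambda,L\varphi\rangle
&=-\rho^{-1}\int_{t_0}^\infty(\cC q(t),u_0)_\Gamma\,\psi(t)\,dt+o(\lambda^{1/2})\\
&=-\lambda^{1/2}\big(1+O(k^{-1/2})+o(1)\big),
\end{align*}
where the constant in $O(k^{-1/2})$ depends on neither $k$ nor $\lambda$. Fixing $k$ large
proves \eqref{e:pairing}. From now on constants may depend on $k$.

\smallskip\noindent
3. {\em The thermal pulse.} Define $\Theta_\lambda$ by
$\tilde\Theta_\lambda=D_s\tilde\varphi$, that is,
\[
\Theta_\lambda(t)=\frac1{2\pi i}\int_{i\R}e^{s(t-t_0)}s^{1/2}(1+s/\mu)^{-2}D_su_0\,ds .
\]
It vanishes for $t<t_0$. For $t>t_0$ we move the contour to the rays
$\arg s=\pm3\pi/4$. By Lemma~\ref{l:layer},
\[
\|\Theta_\lambda(t)\|_\Omega
\le C\int_0^\infty r^{1/4}(1+r/\mu)^{-2}e^{-r(t-t_0)/\sqrt2}\,dr,
\]
which implies \eqref{e:Theta}.

\smallskip\noindent
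4. {\em The optimal state.} Write $L\varphi=(0,\Theta_\lambda)+R_\lambda$. By
\eqref{e:W-D}, $\|\tilde R_\lambda\|_Y\le C|\tilde\psi|$. The first estimate in
\eqref{e:key}, which is uniform in $\alpha$, gives
\begin{align*}
|\langle Lu_\alpha,R_\lambda\rangle|+\alpha|\langle u_\alpha,\varphi\rangle|
&\le C\int_\R e(\tau)\big(1+\alpha^{1/2}|\tau|^{1/2}\big)|\tilde\psi|\,d\tau\\
&\le C\Big(\int_\R\big(|\tau|^{-1/2}+\alpha|\tau|^{1/2}\big)|\tilde\psi|^2d\tau\Big)^{1/2}\\
&\le C\lambda^{1/2}\big(\lambda^{-1/4}+(\alpha^2\lambda)^{1/4}\big).
\end{align*}
This is at most $\lambda^{1/2}/4$ if $\lambda_0$ is large and $c_0$ is small. Now
\eqref{e:focus} follows from \eqref{e:opt} and \eqref{e:pairing}.
\end{proof}

\begin{proof}[Proof of Statements P2 and P3 of Theorem~\ref{t:plate}]
Fix $p>4$ and $t_0\in(t_1,t_2)$. By \eqref{e:Theta},
\[
\|\Theta_\lambda\|_{p'}\le C\lambda^{1/4+1/p},\qquad
\|\Theta_\lambda\|_{L^2(t_2,\infty;L^2(\Omega))}\le C .
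\]
In view of \eqref{e:L2}, the times $t>t_2$ contribute $O(1)$ to the pairing in
\eqref{e:focus}. We apply H\"older's inequality on $(t_1,t_2)$, and recall that
$\|e^{A\cdot}x_\lambda\|_p\le C$. For all large $\lambda$ we obtain
\begin{equation}\label{e:lower}
\|y_\alpha\|_{L^p(t_1,t_2;Y)}\ge c\,\lambda^{1/4-1/p}
\qquad\text{if }x=x_\lambda\text{ and }\alpha^2\lambda\le c_0 .
\end{equation}
Taking $\lambda=c_0\alpha^{-2}$ and normalizing $x_\lambda$ proves P2.

Next, $y_\alpha=(I+\alpha^{-1}LL^*)^{-1}e^{A\cdot}x$. By the spectral theorem, $y_\alpha$
converges in $L^2$ to the orthogonal projection $y_{0+}$ of $e^{A\cdot}x$ onto $\ker L^*$.
By P1 and Fatou's lemma, $y_{0+}\in L^4$. We may let $\alpha\to0$ in \eqref{e:focus}, with
$\lambda$ fixed. The preceding argument then gives the lower bound \eqref{e:lower} for
$y_{0+}$, with $x=x_\lambda$ and $\lambda$ arbitrarily large.

For $j\in\mathbb N$, the set of $x$ with $\|y_{0+}\|_{L^p(t_1,t_2;Y)}\le j$ is convex,
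symmetric, and closed by Fatou's lemma. If it had an interior point, it would contain a
ball about the origin, which contradicts this lower bound. So it is nowhere dense. The
union of these sets over $j$, and over rational $p>4$ and $t_1<t_2$, is meagre. This proves
P3.
\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{l:hidden}]
Let $w$ be a real smooth solution of $\cM w_{tt}+\Delta^2w=0$ with clamped boundary
conditions. Let $h$ be a smooth vector field equal to $\nu$ on $\Gamma$. Then
$h\cdot\nabla w\in V$, and $\partial_\nu(h\cdot\nabla w)=\Delta w$ on $\Gamma$. Green's
formula gives
\begin{align*}
(\Delta^2w,h\cdot\nabla w)_\Omega
&=(\Delta w,\Delta(h\cdot\nabla w))_\Omega-\|\Delta w\|_\Gamma^2\\
&=-\tfrac12\|\Delta w\|_\Gamma^2+O(\|w\|_{H^2}^2).
\end{align*}
Both $w_t$ and $\nabla w_t$ vanish on $\Gamma$, so an integration by parts shows that
$(w_t,h\cdot\nabla w_t)_V=O(\|w_t\|_V^2)$. Hence
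\[
\tfrac12\|\Delta w\|_\Gamma^2=\frac{d}{dt}(w_t,h\cdot\nabla w)_V+O(\|(w,w_t)\|_X^2).
\]
Integrate over $(0,1)$ and use the conservation of energy. This proves the estimate for
$z=e^{A_0t}z(0)$, whenever $z(0)$ is a finite combination of eigenvectors of $A_0$.

For a general $z$, apply the finite rank spectral projections of $A_0$, then Duhamel's
formula and Minkowski's inequality, and pass to the limit. The last assertion of the Lemma
is the case $z(t)=e^{i\tau t}z$.
\end{proof}

\end{document}
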